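\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{A short derivation of the asymptotics of estimators\\ for structured covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lopuha\"a's theorem that M-estimators of a linearly structured covariance matrix behave asymptotically like a scaled projection of a random matrix of radial type, including the explicit constants in the limiting variance. We linearize the estimating function in an unrestricted symmetric matrix. Its expected derivative has at most two eigenvalues and commutes with the projection, so the structure plays no part in the computation. No empirical process theory is needed. We also show that the original statement lacks a condition on the regression estimator: under its hypotheses the covariance estimator can converge at rate $n^{1/3}$. We prove an expansion that holds under the original hypotheses. It gives the original conclusion whenever the regression estimator is $\sqrt n$-consistent or its estimating equation is nondegenerate.
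\end{abstract}

\section{Introduction}

In mixed effects models and in models for repeated measurements, the covariance matrix of an observation is often an unknown linear combination of known matrices. Estimators that respect such a structure are in general not affine equivariant. Their limiting variances nevertheless depend on the method of estimation through only two scalars, just as for equivariant estimators.

For an unstructured $k\times k$ matrix $\Sigma$, the reason is an invariance studied by Mallows~\cite{mallows} and Tyler~\cite{tyler}. At an elliptical distribution, the limit $N$ of a centered and rescaled equivariant estimator is of radial type, and this forces
\begin{equation}\label{eq:unstructured}
\var\{\vc(N)\}=\sigma_1(I_{k^2}+K_{k,k})(\Sigma\otimes\Sigma)+\sigma_2\vc(\Sigma)\vc(\Sigma)^T .
\end{equation}
Here $\vc(A)$ lists the entries of $A$ column by column, and $K_{k,k}\vc(A)=\vc(A^T)$.

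Now let $\Sigma=V(\theta_0)$, where $V(\theta)=\theta_1L_1+\dots+\theta_\ell L_\ell$, and let $L$ have columns $\vc(L_j)$. Lopuha\"a, Gares and Ruiz-Gazen~\cite{lgr} found that S-estimators of $\theta_0$ have limiting variance
\begin{equation}\label{eq:theta}
2\sigma_1\big(L^T(\Sigma^{-1}\otimes\Sigma^{-1})L\big)^{-1}+\sigma_2\theta_0\theta_0^T,
\end{equation}
so that the corresponding estimators of $\vc(\Sigma)$ have limiting variance
\begin{equation}\label{eq:structured}
2\sigma_1L\big(L^T(\Sigma^{-1}\otimes\Sigma^{-1})L\big)^{-1}L^T+\sigma_2\vc(\Sigma)\vc(\Sigma)^T .
\end{equation}
Lopuha\"a~\cite{source} explained these expressions. His Theorem~1 identifies \eqref{eq:structured} as the variance of a projected radial matrix. His Theorem~2, the main result, represents a general class of M-estimators asymptotically as such projections and determines $\sigma_1$ and $\sigma_2$. Its proof adapts three lemmas on S-estimators from~\cite{lgr} and its supplement: an empirical process estimate, a formula for the derivative of the estimating equations with respect to $\theta$, and a formula for the inverse of that derivative. The projection and the constants are then extracted by Kronecker product calculations.

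Our first objective is a proof that needs none of these three lemmas. After standardizing to $\Sigma=I$, we linearize in an unrestricted symmetric matrix. The expected derivative multiplies $I$ by one number and all matrices of trace zero by another. It is therefore inverted by two divisions, and it commutes with the projection onto any subspace that contains $I$. The same splitting writes the limiting variance as a sum of two terms, from which the constants can be read off. The remainder is handled by dominated convergence and Markov's inequality.

The ingredients are known. The splitting into trace-free and scalar parts is used for unstructured scatter functionals by D\"umbgen, Pauly and Schweizer~\cite[Section~6.3]{dps}, whose treatment is the closest to ours in method. Anderson~\cite{anderson} used, for linear covariance structures, that a consistently estimated weight matrix may be replaced by its limit. Shapiro and Browne~\cite{shapiro} recognized the role of scale invariance of the structure, for methods based on the sample covariance. Our linearization is a variant of the classical Taylor argument, see van der Vaart~\cite[Section~5.6]{vdv}. What we contribute is their combination, which removes the structure from all calculations.

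A second objective is to correct the statement. The proof in~\cite{source} treats a Taylor remainder as $o_P(n^{-1/2})$. This presupposes a rate for the regression estimator, which the hypotheses do not provide, and Example~\ref{ex:counter} shows that the theorem is false as stated there. We keep the hypotheses and make the dependence on the regression estimator explicit. We then give a scalar condition under which this dependence disappears.

Section~\ref{sec:radial} treats projected radial matrices, and Section~\ref{sec:estimators} contains the main theorem and the examples. The proofs are in the appendix. The only limit theorems of probability that they use are the law of large numbers, the central limit theorem, and the usual rules for $o_P$ and continuous mappings.

\section{Radial matrices and their projections}\label{sec:radial}

Throughout, $L_1,\dots,L_\ell$ are symmetric $k\times k$ matrices and $\Sigma=V(\theta_0)$ is positive definite. We call a random matrix $N$ \emph{of radial type with respect to} $\Sigma$ if the law of $R=\Sigma^{-1/2}N\Sigma^{-1/2}$ is invariant under $R\mapsto ORO^T$ for every orthogonal $O$. We write $\Pi_L$ for the projection of $\R^{k^2}$ onto the column space of $L$ that is orthogonal for the inner product with matrix $\Sigma^{-1}\otimes\Sigma^{-1}$. The following is Theorem~1 in~\cite{source}.

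\begin{theorem}\label{th:radial}
Let $N$ be of radial type with respect to $\Sigma$, with finite second moments, and let $L$ have full column rank. Define $M$ and $T$ by $\vc(M)=\Pi_L\vc(N)=LT$. There are constants $\eta$, $\sigma_1\ge0$ and $\sigma_2\ge-2\sigma_1/k$ such that
\begin{itemize}
\item[(i)] $\vc(M)$ has mean $\eta\vc(\Sigma)$ and variance \eqref{eq:structured};
\item[(ii)] $T$ has mean $\eta\theta_0$ and variance \eqref{eq:theta}.
\end{itemize}
If $N$ has variance \eqref{eq:unstructured}, then (i) and (ii) hold with the same $\sigma_1$ and $\sigma_2$.
\end{theorem}

\section{Estimators as projections of radial matrices}\label{sec:estimators}

Let $s_i=(y_i,X_i)$, $i=1,\dots,n$, be independent copies of $s=(y,X)\in\R^k\times\R^{k\times q}$, and write $\Pn f=n^{-1}\sum_i f(s_i)$. We assume that, given $X$, the vector $y$ has density
\begin{equation}\label{eq:density}
|\Sigma|^{-1/2}g\big((y-X\beta_0)^T\Sigma^{-1}(y-X\beta_0)\big).
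\end{equation}
Equivalently, $z=\Sigma^{-1/2}(y-X\beta_0)$ is independent of $X$ and has density $g(\|z\|^2)$. Put $r=\|z\|$.

For $\xi=(\beta,\theta)$ with $V=V(\theta)$ positive definite, let $e=y-X\beta$ and $d=(e^TV^{-1}e)^{1/2}$. Given weight functions $w_1,w_2,w_3:[0,\infty)\to\R$, define $\Psi=(\Psi_\beta,\Psi_\theta)$ by
\[
\begin{split}
\Psi_\beta(s,\xi)&=w_1(d)X^TV^{-1}e,\\
\Psi_\theta(s,\xi)&=L^T(V^{-1}\otimes V^{-1})\vc\{w_2(d)ee^T-w_3(d)V\}.
\end{split}
\]
We consider estimators $\xi_n=(\beta_n,\theta_n)$ of $\xi_0=(\beta_0,\theta_0)$ for which
\begin{equation}\label{eq:score}
\Pn\Psi(\cdot,\xi_n)=0\qquad\text{and}\qquad\E\,\Psi(s,\xi_0)=0,
\end{equation}
and we put $V_n=V(\theta_n)$. Three scalars govern the linearization of these equations:
\[
\begin{split}
\gamma_0&=\frac{\E[w_2'(r)r^3+2kw_3(r)-kw_3'(r)r]}{2k},\\
\gamma_1&=\frac{\E[w_2'(r)r^3+k(k+2)w_3(r)]}{k(k+2)},\qquad
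\alpha=\E\Big[w_1(r)+\frac{w_1'(r)r}{k}\Big].
\end{split}
\]
Our conditions on the weights are those of~\cite{source}:
\begin{itemize}
\item[(C1)] each $w_i$ is continuously differentiable and has bounded variation;
\item[(C2)] the functions $t^2w_1'(t)$, $t^3w_2'(t)$ and $t^2w_3'(t)$ are bounded;
\item[(C3)] $\gamma_0\ne0$ and $\gamma_1\ne0$.
\end{itemize}
With $e_i=y_i-X_i\beta_0$ and $r_i=\|\Sigma^{-1/2}e_i\|$, define
\begin{equation}\label{eq:Nn}
N_n=\frac1n\sum_{i=1}^n\left\{\frac{w_2(r_i)}{\gamma_1}\Big(e_ie_i^T-\frac{r_i^2}{k}\Sigma\Big)
+\frac{w_2(r_i)r_i^2-kw_3(r_i)}{k\gamma_0}\,\Sigma\right\}.
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:density}, \eqref{eq:score} and (C1)--(C3). Suppose that $\E\|s\|^4<\infty$ and that $\xi_n\to\xi_0$ in probability.
\begin{itemize}
\item[(i)] We have $\E[N_n]=0$, and $\sqrt n\,N_n$ converges in distribution to a centered normal matrix $N$ with variance \eqref{eq:unstructured}, where
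\begin{equation}\label{eq:sigmas}
\sigma_1=\frac{\E[w_2(r)^2r^4]}{k(k+2)\gamma_1^2},\qquad
\sigma_2=-\frac{2\sigma_1}{k}+\frac{\E\big[(w_2(r)r^2-kw_3(r))^2\big]}{k^2\gamma_0^2}.
\end{equation}
The matrix $N$ is of radial type with respect to $\Sigma$.
\item[(ii)] We have
\begin{equation}\label{eq:expansion}
\sqrt n\,\vc(V_n-\Sigma)=\Pi_L\vc(\sqrt n\,N_n)+o_P\big(1+\sqrt n\,\|\beta_n-\beta_0\|\big).
\end{equation}
\item[(iii)] If $\beta_n-\beta_0=O_P(n^{-1/2})$, or if $\alpha\ne0$, then the remainder in \eqref{eq:expansion} is $o_P(1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (i) and (iii) give the conclusion of Theorem~2 in~\cite{source}, with the same $\sigma_1$ and $\sigma_2$. The minus sign in front of $\Pi_L$ there is obtained by replacing $N_n$ by $-N_n$. The rank condition on $X$ imposed there is not needed. The proviso in (iii) is absent there, but by Example~\ref{ex:counter} it cannot be dropped.
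\end{remark}

Suppose that (iii) applies and that $L$ has full column rank. By Theorem~\ref{th:radial}, the vectors $\sqrt n\,\vc(V_n-\Sigma)$ and $\sqrt n(\theta_n-\theta_0)$ then have centered normal limits, with variances \eqref{eq:structured} and \eqref{eq:theta}, respectively.

\subsection{Examples}

The first example shows that the proviso in Theorem~\ref{th:main}(iii) is automatic in the usual applications. The second shows what can happen without it. Details are in Appendix~\ref{app:details}.

\begin{example}[Nonnegative regression weights]\label{ex:positive}
For the Gaussian likelihood equations, $w_1=w_2=w_3=1$, and so $\alpha=\gamma_0=\gamma_1=1$. We also have $\alpha>0$ whenever $g$ is strictly decreasing and $w_1$ satisfies (C1)--(C2), is nonnegative, and is not identically zero. This covers biweight S-estimators, for which $w_1(t)=\max(1-t^2/c^2,0)^2$, at normal and Student distributions.
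\end{example}

\begin{example}[A degenerate regression equation]\label{ex:counter}
Let $k=q=\ell=1$, $X=1$ and $V(\theta)=\theta$, and let $y$ be uniform on $[-\sqrt3,\sqrt3]$. Take $w_2=w_3=1$, and let $w_1$ be continuously differentiable, eventually constant, and equal to $3-t^2$ for $0\le t\le3$. Then (C1)--(C3) hold, $\alpha=0$, and $\xi_0=(0,1)$ is the unique solution of the population equation. Let $\bar y$ be the sample mean and let $m_2,m_3$ be the central sample moments. With probability tending to one, the sample equations are solved by
\begin{equation}\label{eq:counter}
\beta_n=\bar y-(m_3/2)^{1/3},\qquad\theta_n=m_2+|m_3/2|^{2/3}.
\end{equation}
These estimators are consistent, so all hypotheses of Theorem~2 in~\cite{source} are met. However, $n^{1/3}(\theta_n-1)$ has an almost surely positive limit in distribution, and $\sqrt n(V_n-\Sigma)\to\infty$ in probability.
\end{example}

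\appendix

\section{Proofs}

We use the inner product $\langle A,B\rangle=\tr(A^TB)$ and its norm, and we may assume that
\[
\Sigma=I,\qquad\beta_0=0 .
\]
To see this, replace $(y,X,\beta)$ by $(z,\Sigma^{-1/2}X,\beta-\beta_0)$, and apply $A\mapsto\Sigma^{-1/2}A\Sigma^{-1/2}$ to $L_j$, $V$, $N$, $M$ and $N_n$. This leaves $\theta$, $d$, $\Psi$ and $L^T(\Sigma^{-1}\otimes\Sigma^{-1})L$ unchanged, and turns each assertion into its version for $\Sigma=I$. The map $\Pi_L$ becomes the orthogonal projection $\Pi$ onto the span of $L_1,\dots,L_\ell$. This span contains $I=V(\theta_0)$, so
\begin{equation}\label{eq:Pi}
\Pi I=I,\qquad\tr(\Pi A)=\langle A,\Pi I\rangle=\tr A .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:radial}}]
For symmetric $A$, the law of $\langle A,N\rangle$ does not change when $A$ is replaced by the diagonal matrix of its eigenvalues, in any order. Its mean is therefore a symmetric linear form in the eigenvalues, and its variance is a symmetric quadratic form in them. Thus $\E\langle A,N\rangle=\eta\tr A$ and
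\begin{equation}\label{eq:form}
\var\langle A,N\rangle=2\sigma_1\|A\|^2+\sigma_2(\tr A)^2\qquad(A=A^T),
\end{equation}
for some constants $\eta,\sigma_1,\sigma_2$. A nonzero $A$ of trace zero gives $\sigma_1\ge0$ (for $k=1$ we may choose $\sigma_1=0$), and $A=I$ gives $\sigma_2\ge-2\sigma_1/k$. Note that \eqref{eq:unstructured} implies \eqref{eq:form} with the same constants. For symmetric $N$ the two are equivalent, since both sides of \eqref{eq:unstructured} then annihilate skew-symmetric matrices.

For arbitrary $A$, the matrix $\Pi A$ is symmetric. By \eqref{eq:Pi} and \eqref{eq:form}, $\langle A,M\rangle=\langle\Pi A,N\rangle$ has mean $\eta\tr A$ and variance $2\sigma_1\langle A,\Pi A\rangle+\sigma_2(\tr A)^2$. Since $\Pi$ has matrix $L(L^TL)^{-1}L^T$, this is (i). Part (ii) follows by applying $(L^TL)^{-1}L^T$, which maps $\vc(M)$ to $T$ and $\vc(I)$ to $\theta_0$.
\end{proof}

For Theorem~\ref{th:main} we need the following form of Taylor's formula.

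\begin{lemma}\label{lem:taylor}
Let $f(s,h)$ be measurable in $s$ and continuous in $h$, where $h$ ranges over a Euclidean ball around $0$. Suppose that, for almost every $s$, it has a derivative $f'(s)$ at $h=0$ and satisfies $\|f(s,h)-f(s,0)\|\le K(s)\|h\|$, where $\E K<\infty$. If $h_n\to0$ in probability, then
\[
\Pn f(\cdot,h_n)=\Pn f(\cdot,0)+\E[f']\,h_n+o_P(\|h_n\|).
\]
\end{lemma}

\begin{proof}
Let $R_\delta(s)=\sup_{0<\|h\|\le\delta}\|f(s,h)-f(s,0)-f'(s)h\|/\|h\|$ and $R_0=0$. Since $R_\delta\le2K$, dominated convergence gives $\E R_\delta\to0$ as $\delta\downarrow0$. By Markov's inequality,
\[
P\big(\Pn R_{\|h_n\|}>\epsilon\big)\le P(\|h_n\|>\delta)+\E R_\delta/\epsilon .
\]
Hence $\Pn R_{\|h_n\|}=o_P(1)$. Finally, $\Pn f'=\E[f']+o_P(1)$ by the law of large numbers.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Write $z=ru$. Then $r$, $u$ and $X$ are independent, $r>0$ almost surely, and $u$ is uniform on the unit sphere. For symmetric $A$ with $\tr A=0$,
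\begin{equation}\label{eq:sphere}
\E[uu^T]=\frac Ik,\qquad\E[u^TAu]=0,\qquad\E[(u^TAu)uu^T]=\frac{2A}{k(k+2)} .
\end{equation}
Indeed, a standard normal vector $\zeta$ has a uniform direction that is independent of its length, and it satisfies $\E[\zeta\zeta^T]=I$, $\E[(\zeta^TA\zeta)\zeta\zeta^T]=2A$, $\E\|\zeta\|^2=k$ and $\E\|\zeta\|^4=k(k+2)$.

Let $h=(b,H)$, where $b\in\R^q$, $H$ is \emph{any} symmetric matrix, and $\|h\|\le1/2$. With $e=z-Xb$, $V=I+H$ and $d^2=e^TV^{-1}e$, put
\[
\phi(h)=w_1(d)X^TV^{-1}e,\qquad\psi(h)=w_2(d)ee^T-w_3(d)V .
\]
For $h_n=(\beta_n,H_n)$, where $H_n=V_n-I$, the sample equations read
\begin{equation}\label{eq:equations}
\Pn\phi(h_n)=0,\qquad\Pi\big(V_n^{-1}\,\Pn\psi(h_n)\,V_n^{-1}\big)=0 .
\end{equation}
The population equations read $\E\phi(0)=0$ and $\Pi\,\E\psi(0)=0$. Splitting off the trace gives
\begin{equation}\label{eq:split}
\psi(0)=a_1(r)\Big(uu^T-\frac Ik\Big)+a_0(r)I,\qquad
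a_1(r)=w_2(r)r^2,\quad a_0(r)=\frac{w_2(r)r^2}{k}-w_3(r).
\end{equation}
Thus $\E\psi(0)=\E[a_0(r)]\,I$, and $\Pi I=I$ forces $\E[a_0(r)]=0$. The weights are bounded by (C1), so $\phi(0)$ and $\psi(0)$ have finite second moments. Hence $\Pn\phi(0)$ and $\Pn\psi(0)$ are $O_P(n^{-1/2})$.

\medskip\noindent\emph{The limiting variance.}
By \eqref{eq:Nn}, $N_n$ is an average of independent copies of the centered, symmetric, radial matrix
\[
Y=\frac{a_1(r)}{\gamma_1}\Big(uu^T-\frac Ik\Big)+\frac{a_0(r)}{\gamma_0}I .
\]
For symmetric $A$, put $A_0=A-(\tr A)I/k$. Then $\langle A,Y\rangle=a_1(r)u^TA_0u/\gamma_1+a_0(r)(\tr A)/\gamma_0$. By \eqref{eq:sphere}, the two terms are uncorrelated and
\[
\var\langle A,Y\rangle=\frac{2\,\E[a_1(r)^2]}{k(k+2)\gamma_1^2}\Big(\|A\|^2-\frac{(\tr A)^2}{k}\Big)+\frac{\E[a_0(r)^2]}{\gamma_0^2}(\tr A)^2 .
\]
This is \eqref{eq:form} with the constants \eqref{eq:sigmas}, and the central limit theorem gives (i).

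\medskip\noindent\emph{Linearization.}
Along the segment $t\mapsto th$, $0\le t\le1$, the vector $e$ vanishes at most once. At all other points, the derivatives with respect to $t$ are
\[
\begin{split}
\dot d&=-\big(e^TV^{-1}Xb+\tfrac12e^TV^{-1}HV^{-1}e\big)/d,\\
\dot\phi&=X^TV^{-1}\big\{w_1'(d)\,\dot d\,e-w_1(d)(HV^{-1}e+Xb)\big\},\\
\dot\psi&=\dot d\,\big\{w_2'(d)ee^T-w_3'(d)V\big\}-w_2(d)\big\{Xb\,e^T+e(Xb)^T\big\}-w_3(d)H .
\end{split}
\]
Let $\kappa=1+r+\|X\|$. The eigenvalues of $V$ lie in $[1/2,3/2]$, so $\|e\|\le\min(2d,\kappa)$ and $|\dot d|\le C\kappa\|h\|$, with $C$ denoting a generic constant. By (C1)--(C2), the quantities $w_i(d)$, $d\,w_1'(d)$, $d^2w_2'(d)$ and $w_3'(d)$ are bounded. Hence $\|\dot\phi\|+\|\dot\psi\|\le C\kappa^2\|h\|$. As $\phi$ and $\psi$ are continuous, and continuously differentiable near $h=0$, Lemma~\ref{lem:taylor} applies to both with $K=C\kappa^2$.

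At $t=0$ we have $e=ru$, $V=I$ and $\dot d=-u^TXb-\frac12r\,u^THu$. Terms that are odd in $u$ have mean zero. What remains is
\[
\E\dot\phi=-\E\big[X^T\{w_1'(r)r\,uu^T+w_1(r)I\}X\big]b=-\alpha\,\E[X^TX]\,b,
\]
and $\E\dot\psi=-DH$, where the linear map $D$ on symmetric matrices is given by
\[
DH=\E\Big[\tfrac12r\,(u^THu)\big\{w_2'(r)r^2uu^T-w_3'(r)I\big\}+w_3(r)H\Big].
\]
By \eqref{eq:sphere},
\begin{equation}\label{eq:D}
DI=\gamma_0I,\qquad DH=\gamma_1H\quad\text{if }\tr H=0 .
\end{equation}
With $\varepsilon_n=n^{-1/2}+\|\beta_n\|+\|H_n\|$, Lemma~\ref{lem:taylor} now yields
\begin{align}
\Pn\phi(h_n)&=\Pn\phi(0)-\alpha\,\E[X^TX]\,\beta_n+o_P(\varepsilon_n),\label{eq:linphi}\\
\Pn\psi(h_n)&=\Pn\psi(0)-DH_n+o_P(\varepsilon_n).\label{eq:linpsi}
\end{align}

\medskip\noindent\emph{Solving the equations.}
By \eqref{eq:D} and (C3), $D$ is invertible, and by \eqref{eq:split} we have $\Pn\psi(0)=DN_n$. Moreover, $D$ commutes with $\Pi$, because by \eqref{eq:Pi} the projection fixes $I$ and preserves trace zero. Since \eqref{eq:linpsi} is $O_P(\varepsilon_n)$ and $V_n^{-1}=I+o_P(1)$, we may delete the factors $V_n^{-1}$ in \eqref{eq:equations} at a cost of $o_P(\varepsilon_n)$. This gives $\Pi D(N_n-H_n)=o_P(\varepsilon_n)$. Applying $D^{-1}$ and using $\Pi H_n=H_n$, we obtain
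\begin{equation}\label{eq:final}
H_n=\Pi N_n+o_P(\varepsilon_n).
\end{equation}
In particular $\|H_n\|=O_P(n^{-1/2})+o_P(\varepsilon_n)$, so that $\varepsilon_n=O_P(n^{-1/2}+\|\beta_n\|)$. Together with \eqref{eq:final}, this proves (ii) and the first case of (iii).

Finally, let $\alpha\ne0$. Almost surely, every $X_i$ vanishes on the kernel of $\E[X^TX]$. Projecting $\beta_n$ orthogonally onto the range of this matrix therefore gives a consistent solution with the same $V_n$, so we may assume that $\beta_n$ lies in the range. Then \eqref{eq:equations} and \eqref{eq:linphi} give $\|\beta_n\|=O_P(n^{-1/2})+o_P(\varepsilon_n)$. Hence $\varepsilon_n=O_P(n^{-1/2})$, and \eqref{eq:final} proves the second case of (iii).
\end{proof}

\section{Details for Examples~\ref{ex:positive} and~\ref{ex:counter}}\label{app:details}

\paragraph{Example~\ref{ex:positive}.}
The variable $r$ has density $c_kt^{k-1}g(t^2)$ with $c_k>0$. If $g$ is strictly decreasing, then $g(t^2)=\nu((t,\infty))$ for almost all $t$, where the measure $\nu$ gives positive mass to every open subinterval of $(0,\infty)$. Since $|(t^kw_1(t))'|\le Ct^{k-1}$, Fubini's theorem applies and gives
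\[
\alpha=\frac{c_k}{k}\int_0^\infty\big(t^kw_1(t)\big)'g(t^2)\,\mathrm{d}t
=\frac{c_k}{k}\int_{(0,\infty)}t^kw_1(t)\,\nu(\mathrm{d}t)>0 .
\]

\paragraph{Example~\ref{ex:counter}.}
Here $\gamma_0=\gamma_1=1$ and $\alpha=3-3\E[y^2]=0$. Put $t=\bar y-\beta$. The sample equation for $\theta$ is $\theta=m_2+t^2$. As long as all $|y_i-\beta|/\sqrt\theta$ are at most $3$, the equation for $\beta$ is $3\theta\,\Pn(y-\beta)=\Pn(y-\beta)^3$, that is,
\[
3(m_2+t^2)\,t=m_3+3m_2t+t^3,\qquad\text{or}\qquad 2t^3=m_3 .
\]
This gives \eqref{eq:counter}. These values tend to $(0,1)$ in probability and $|y_i|\le\sqrt3$, so the restriction on the residuals holds with probability tending to one. On the exceptional event, take any solution. For $n\ge2$ one exists almost surely by the intermediate value theorem: along $\theta=m_2+t^2$ the standardized residuals tend to $\pm1$ as $t\to\pm\infty$, and $w_1(1)>0$.

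In the population, the equation for $\theta$ is $\theta=1+\beta^2$. It implies $d\le(\sqrt3+|\beta|)/\sqrt{1+\beta^2}\le2$, so the same computation reduces the equation for $\beta$ to $\beta^3=0$. Hence $(0,1)$ is the only solution.

Finally, $\sqrt n\,m_3=\sqrt n\,\Pn(y^3-3y)+o_P(1)$ converges in distribution to a nondegenerate normal variable $Z$, whereas $m_2-1=O_P(n^{-1/2})$. Therefore $n^{1/3}(\theta_n-1)\to|Z/2|^{2/3}$ in distribution.

\end{document}
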